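# A Short Proof of the MixML Bound for Weakly Consistent Parallel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers in a parallel learning system usually compute on inconsistent copies of the model. The MixML theorem of Lu, Nash and De Sa bounds the cost of this inconsistency for SGD in terms of the mixing time of the communication protocol. However, its proof follows each update through the entire later history of the system. We give a proof that looks back one mixing time only. It consists of (1) one recursion, closed by moving a term to the left-hand side, and (2) the usual descent inequality. It gives a stronger bound and allows larger, non-monotone step sizes. The same recursion yields the MixML bounds for general updates and for adaptive methods. We make explicit the conditions that the original statements omit, and give counterexamples to the unrestricted statements.

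## 1 Introduction

Parallel training often saves communication by letting workers disagree for a while, as in lock-free [2], asynchronous [3] and decentralized [4] SGD. Lu, Nash and De Sa [1] cover such protocols with one model, MixML. Communication in this model is linear, halves disagreement every $\tau=t_{\rm mix}$ steps, and amplifies no vector by more than a factor $\xi$. Write $K=\xi(1+\xi)$. Their main theorem [1, Theorem 1] states that SGD with step sizes $\alpha_t$ and gradient variance $\sigma^2$, run on an $L$-smooth function, satisfies

$$
\sum_{t=0}^{T-1}\alpha_t\big(1-16K^2\tau^2L^2\alpha_t^2\big)\mathbb E\|\nabla f(x_t)\|^2
\le 2\big(f(x_0)-\mathbb Ef(x_T)\big)+L\sigma^2\sum_{t=0}^{T-1}\alpha_t^2+4K^2\tau L^2\sigma^2\sum_{t=0}^{T}\alpha_t^3. \tag{1}
$$

This gives the rate $O(1/\sqrt T+\tau/T)$. The existing proof has three drawbacks:

1. It expands the disagreement back to time zero. This calls for a decay estimate on matrix products and a separate lemma on double and triple geometric sums.
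2. It needs non-increasing step sizes, although (1) does not mention them.
3. It treats the accumulated gradients and the accumulated noise as orthogonal. In general they are not, since later gradients depend on earlier noise.

This leads us to ask: *Can (1) be read directly from the definition of the mixing time?*

We show that it can. The present disagreement consists of a halved remainder from $\tau$ steps ago, the last $\tau$ noise terms, and the last $\tau$ gradients. The noise is orthogonal to the remainder, so squaring gives a recursion with coefficient $1/2$. We measure sequences by a size that a delay cannot increase. The disagreement is then bounded by half of itself plus the input, and nothing has to be unrolled.

The paper makes the following contributions.

- We bound the disagreement by this one-window argument, and extend the bound to momentum by convexity. (Section 4)
- We prove a stronger form of (1). The whole argument is the first two proofs in the Supplementary Material. (Section 5.1)
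- We prove a corrected form of the adaptive bound [1, Theorem 2], without importing a sequential convergence theorem. (Section 5.2)
- We show that the statements of [1] fail if no condition is added. (Section 6)

## 2 Related Work

**Analysis with Inconsistent Views.** Comparing the workers with an ideal common iterate goes back to Tsitsiklis, Bertsekas and Athans [5] and underlies perturbed iterate analysis [6]. Our descent step is the standard one, with the negative gradient term retained as in Lian et al. [3]. Stich and Karimireddy [7] split the error into bias and noise to get a linear dependence on the delay, and we use the same split. They estimate the error separately for delayed, compressed and local updates.

**Analysis under Window Contraction.** Koloskova et al. [8] cut time into blocks, derive two consensus recursions, and unroll them with a lemma for slowly varying step sizes and weights. Alghunaim [9] avoids unrolling, for convex gradient tracking, by building a time-varying norm from an infinite series of matrix products. Both treat heterogeneous objectives, which MixML does not. Both require doubly stochastic matrices, so neither result contains (1).

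The closest technique is the small-gain analysis of Nedić, Olshevsky and Shi [10], which treats deterministic methods in an exponentially weighted supremum norm. The idea of absorbing a contracted window into a sequence norm comes from there. We add a mean-square version, with a maximum over delays that accommodates arbitrary step sizes. It needs no block decomposition, summation lemma or Lyapunov matrix.

**Adaptive Methods.** We use the auxiliary momentum sequence of [11, 12, 13] and the telescoping of monotone preconditioners from [12, 13]. Our addition is to treat momentum as an average of delays, so that it needs no new consensus estimate.

## 3 Modeling Parallel Learning

We recall the model of [1]. Norms are Euclidean unless marked otherwise. The vector $X_t$ holds all shared storage. At time $t$ a worker writes a step $y_t\in\mathbb R^d$ through a matrix $\hat\Pi_t$, and then a communication matrix $M_t$ acts:

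$$X_{t+1}=M_t\big(X_t-\hat\Pi_ty_t\big). \tag{2}$$

As in [1], all matrices are deterministic.

### 3.1 Characterizing Communication

**Assumption 1.** There is a matrix $M_\infty$ with $M_\infty M_t=M_tM_\infty=M_\infty^2=M_\infty$ for all $t$.

For $t>k\ge0$, put $B_{t,k}=M_{t-1}\cdots M_k-M_\infty$.

**Assumption 2.** There is an integer $\tau\ge1$ with $\|B_{k+\tau,k}X\|\le\frac12\|X-M_\infty X\|$ for all $k$ and $X$.

**Assumption 3.** For all $t>k\ge0$, $\|M_{t-1}\cdots M_k\|\le\xi$.

The first two assumptions give $M_{n\tau-1}\cdots M_0\to M_\infty$ as $n\to\infty$. Hence $\|M_\infty\|\le\xi$, and

$$\kappa:=\sup_{t>k}\|B_{t,k}\|\le2\xi. \tag{3}$$

### 3.2 Characterizing Computation

The worker at time $t$ reads the *local view* $u_t=\Pi_tX_t$. Progress is measured at the *consensus state* $x_t=\Pi_*M_\infty X_t$. The system starts from a deterministic $X_0=M_\infty X_0$; in [1], $X_0=0$.

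**Assumption 4.** The matrices $\Pi_t$ and $\hat\Pi_t$ have norm at most one, $\Pi_tM_\infty=\Pi_*M_\infty$, and $\Pi_*M_\infty\hat\Pi_t=I$.

The last identity is printed in [1] with mismatched dimensions. Its purpose, there and here, is to give

$$x_{t+1}=x_t-y_t.$$

Since $M_\infty$ is a nonzero idempotent, we also have $\xi\ge1$.

## 4 A One-Window Proof Approach

Fix a horizon $T$ and deterministic step sizes $\alpha_t>0$, and write $A_q=\sum_{t=0}^{T-1}\alpha_t^q$. Let $\mathcal F_t$ record the randomness before step $t$. All sequences are zero at negative times unless stated otherwise. For a random sequence $z$, define

$$S(z)=\sum_{t=0}^{T-1}\alpha_t\,\mathbb E\|z_t\|^2,\qquad N(z)=\max_{j\ge0}\ \sum_{t=0}^{T-1}\alpha_t\,\mathbb E\|z_{t-j}\|^2 .$$

By definition, $S\le N$ and delaying a sequence cannot increase $N$. If the step sizes are non-increasing, then $N=S$.

**Lemma 1.** *Let $y_t=a_t+\zeta_t$, where $a_t$ and $\zeta_t$ are square-integrable and $\mathcal F_{t+1}$-measurable, and $\mathbb E[\zeta_t\mid\mathcal F_t]=0$. Under Assumptions 1–4,*

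$$S(x-u)\le4\kappa^2\tau\big(\tau N(a)+N(\zeta)\big). \tag{4}$$

This is the only lemma needed for the main theorem. It holds for any input to (2), whatever algorithm produced it. In particular it holds for delayed inputs, which gives the next statement.

**Lemma 2.** *With $a$ and $\zeta$ as above and $0\le\beta<1$, the bound (4) also holds when $y_t=\beta y_{t-1}+(1-\beta)(a_t+\zeta_t)$.*

We also recover the bound for general updates [1, Lemma 2]. Consider maps $\delta_t$ with

$$\|\delta_t(z_t,\dots,z_0)-\delta_t(z'_t,\dots,z'_0)\|\le\sum_{k\le t}L_{k,t}\|z_k-z'_k\|,$$

where

$$\sum_{k\le t}L_{k,t}\le\mathcal L,\qquad \sum_{t=k}^{T-1}\alpha_tL_{k,t}\le\mathcal L\alpha_k. \tag{5}$$

The second condition is not stated in [1], but the proof there uses it. Let $\delta^{(x)}_t$ and $\delta^{(u)}_t$ be the values of $\delta_t$ along $x$ and $u$.

**Lemma 3.** *Let $y_t=\alpha_t\tilde\delta_t$, where $\tilde\delta_t$ has mean $\delta_t^{(u)}$ and variance at most $\sigma^2$ given $\mathcal F_t$. Assume (5), non-increasing step sizes, and $8K^2\tau^2\mathcal L^2\alpha_0^2\le1$. Then*

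$$S\big(\delta^{(x)}-\delta^{(u)}\big)\le8K^2\tau^2\mathcal L^2\sum_{t=0}^{T-1}\alpha_t^3\,\mathbb E\|\delta_t^{(x)}\|^2+4K^2\tau\mathcal L^2\sigma^2A_3 .$$

Neither theorem below depends on Lemma 3.

## 5 Applications

Throughout this section, Assumptions 1–4 hold together with the following.

**Assumption 5.** The gradient $\nabla f$ is $L$-Lipschitz. The stochastic gradient $g_t$ is $\mathcal F_{t+1}$-measurable, with $\mathbb E[g_t\mid\mathcal F_t]=\nabla f(u_t)$ and $\mathbb E[\|g_t-\nabla f(u_t)\|^2\mid\mathcal F_t]\le\sigma^2$.

When $f$ is bounded below, we write $\Delta=f(x_0)-\inf f$.

### 5.1 Stochastic Gradient Descent

SGD is the case $y_t=\alpha_tg_t$.

**Theorem 1.** *For any step sizes with $\alpha_t\le1/(5\xi\tau L)$, SGD satisfies*

$$\sum_{t=0}^{T-1}\alpha_t\,\mathbb E\|\nabla f(x_t)\|^2\le2\big(f(x_0)-\mathbb Ef(x_T)\big)+L\sigma^2A_2+16\xi^2\tau L^2\sigma^2A_3 .$$

This implies (1): the left-hand side is at least that of (1), and $16\xi^2\le4K^2$.

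The step size condition loses nothing against [1]. The final rearrangement in the proof of [1, Lemma 2] requires $\alpha_t\le1/(4K\tau L)$, which is also the range where the coefficients in (1) are non-negative. Our range is larger, because $4K\ge8\xi$. With no condition at all, (1) is false (Example 1).

**Corollary 1.** *Let $0<\Delta<\infty$ and $\alpha_t=\min\{1/(5\xi\tau L),\sqrt{2\Delta/(L\sigma^2T)}\}$. For every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le2\sigma\sqrt{\frac{2L\Delta}{T}}+\frac{42\,\xi^2\tau L\Delta}{T}.$$

This is the rate of [1, Corollary 1], without its lower bound on $T$.

### 5.2 Stochastic Adaptive Methods

Momentum SGD, AMSGrad and corrected RMSProp are treated in [1] as instances of

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\max\{\beta_2v_{t-1}+(1-\beta_2)g_t^2,\ v_{t-1}\},\qquad y_t=\alpha_tm_t/v_t^{\,p}.$$

Operations are coordinatewise, $\beta_1,\beta_2\in[0,1)$ and $p\in[0,\frac12]$. We assume that $\Delta<\infty$ and that $\|g_t\|_\infty$ and $\|\nabla f\|_\infty$ are at most $G$. We start from $m_{-1}=0$ and $0\le v_{-1}\le G^2$, and assume $v_0\ge c>0$. Put

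$$h=c^{-p},\qquad\rho=G^{2p}h\ge1,\qquad\Gamma=\frac{LdG^{2-2p}}{(1-\beta_1)^2(1-\beta_2)^{2p}},\qquad R=\frac{\alpha_0dG^2}{(1-\beta_1)^2}.$$

**Theorem 2.** *For non-increasing step sizes with $13\xi\sqrt\rho\,hL\tau\alpha_0\le1$,*

$$\sum_{t=0}^{T-1}\alpha_t\,\mathbb E\|\nabla f(x_t)\|^2\le\tfrac32G^{2p}\Delta+2\rho R+\tfrac32\Gamma A_2+20\xi^2\rho h^2L^2\tau\sigma^2A_3 .$$

The bound printed in [1, Theorem 2] is $C_1+C_2A_2+C_3\sigma^2A_2+C_4\tau\sigma^2\sum_{t\le T}\alpha_t^3$. With $x_0=0$ and $\beta_1<\beta_2^{2p}$, its constants are

$$C_1=2G^{2p}\Delta,\qquad C_2=\frac{6LdG^{2-2p}\big(1+\frac{2\beta_1^2}{1-\beta_1}\big)}{(1-\beta_2)^{2p}\big(1-\beta_1/\beta_2^{2p}\big)},\qquad C_3=\frac{4LG^{2p}}{(1-\beta_1)^2},$$

and a constant $C_4>0$ independent of the step sizes. Its proof likewise needs non-increasing steps with $\alpha_0=O(1/\tau)$.

The printed bound has no counterpart of our start-up term $2\rho R$, although the sequential result [12] on which it relies has one. It can therefore fail for arbitrarily small steps (Example 3), and we do not claim it unconditionally. When the start-up term is dominated, it holds with the printed constants, even without its last two terms.

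**Corollary 2.** *Let $\beta_1<\beta_2^{2p}$. Suppose the step sizes are non-increasing, $13\xi^2\rho^2hL\tau\alpha_0\le1$, and $2\rho R\le\frac12G^{2p}\Delta+\Gamma A_2$. Then*

$$\sum_{t=0}^{T-1}\alpha_t\,\mathbb E\|\nabla f(x_t)\|^2\le C_1+C_2A_2 .$$

The last hypothesis does not involve the protocol. It holds for every $T$ if $\alpha_0\le(1-\beta_1)^2\Delta/(4hdG^2)$. It also holds for a constant step size $\alpha$ once $L\alpha T\ge2\rho G^{2p}$.

In [1], $\sigma^2$ bounds the variance of the whole update rather than of $g_t$. The difference does not affect Corollary 2, which does not involve $\sigma$.

## 6 Examples

These examples explain the conditions added above. No proof depends on them.

**Example 1: (1) needs a bound on the step size.** Let $X=(x,u)\in\mathbb R^2$, $M_\infty(x,u)=(x,x)$ and $M_t=\frac13I+\frac23M_\infty$. Workers read the second coordinate and write to the first. Assumptions 1–4 hold with $\tau=1$ and $\xi=\sqrt2$.

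Take $X_0=0$, $\alpha_t=1$ and exact gradients. Let $f'(z)=-3$ for $z\le0$ and $f'(z)=-1-\cos\pi z+4\sin^2\pi z$ for $z\ge2$, and interpolate linearly in between. Then $f$ is smooth and bounded below.

For $t\ge1$, induction gives $X_t=(2t+1,2t)$, with $f'(u_t)=-2$ and $f'(x_t)=0$. So the left-hand side of (1) does not depend on $T$. The right-hand side tends to $-\infty$, since $f'$ has mean $1$ over a period.

**Example 2: Lemma 3 needs the second condition in (5).** In the same system, take any constant step size $\alpha$ and no noise. Let $\delta_0=-3$ and $\delta_t(z_t,\dots,z_0)=z_1-3\alpha$ for $t\ge1$. The first condition in (5) holds with $\mathcal L=1$.

Since $X_1=(3\alpha,2\alpha)$, we have $\delta_t^{(x)}=0$ and $\delta_t^{(u)}=-\alpha$ for $t\ge1$. The left-hand side in Lemma 3 is $(T-1)\alpha^3$, while the right-hand side does not depend on $T$.

**Example 3: the adaptive bound needs a start-up term.** Take one worker with $u_t=x_t$, and set $d=G=L=\sigma=1$, $p=\frac12$ and $\beta_1=\beta_2=0$. We read $\beta_1/\beta_2$ as $0$. Put $n=1200$, $s_t=2^{t-n}$ and $v_{-1}=c=s_0^2$. Let $f'(x)$ be $x$ clipped to $[-s_0/4,s_0/4]$, and let $x_0=0$. Then $C_1=0$, $C_2=6$ and $C_3=4$.

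Choose unbiased gradients with $g_t\in\{-s_t,2s_t\}$ for $t<n$, with $g_n\in\{-1,1\}$, and with no noise afterwards. Use $\alpha_t=\alpha$ for $t\le n$ and $\alpha_t=\alpha/(t-n)$ afterwards, where $\alpha\le s_0/(4n+4)$.

Up to time $n$, $|g_t|$ is non-decreasing, so $y_t=\alpha\operatorname{sign}(g_t)$. For $t<n$, unbiasedness gives $\mathbb P(g_t>0\mid\mathcal F_t)\le5/12$. Hence $\mathbb Ex_{n+1}\ge(n/6-1)\alpha=199\alpha$.

After time $n$ we have $v_t=1$, $f'(x_t)=x_t$ and $x_{t+1}=(1-\alpha_t)x_t\to0$. Summing $x_t^2-x_{t+1}^2\le2\alpha_tx_t^2$ gives

$$\sum_{t>n}\alpha_t\,\mathbb Ef'(x_t)^2\ge\tfrac12\mathbb Ex_{n+1}^2\ge19800\,\alpha^2 .$$

The printed bound is at most $10(n+3)\alpha^2+O(\alpha^3)=12030\,\alpha^2+O(\alpha^3)$, uniformly in $T$. It therefore fails for every sufficiently small $\alpha$ once $T$ is large. By continuity at fixed $\alpha$ and $T$, it also fails for small $\beta_2>0$.

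## 7 Conclusion

The MixML theorem for SGD follows from one window of the dynamics and the descent inequality. This route improves the bound and removes the need for monotone step sizes. Because the window estimate holds for arbitrary inputs, it also covers momentum and adaptive methods.

# Supplementary Material

**Proof of Lemma 1.** Let $e_t=X_t-M_\infty X_t$, so that $u_t-x_t=\Pi_te_t$. For $t\ge1$, run (2) from time $s=\max\{t-\tau,0\}$ and apply $I-M_\infty$:

$$e_t=\Big(B_{t,s}X_s-\sum_{k=s}^{t-1}B_{t,k}\hat\Pi_k\zeta_k\Big)-\sum_{k=s}^{t-1}B_{t,k}\hat\Pi_ka_k .$$

By Assumption 2, $\|B_{t,s}X_s\|\le\frac12\|e_{t-\tau}\|$; if $s=0$, both sides vanish. The terms in parentheses are orthogonal in mean square, because $\zeta_k$ has mean zero given $\mathcal F_k$ and the terms before it are $\mathcal F_k$-measurable. Using $\|v-w\|^2\le2\|v\|^2+2\|w\|^2$, and Cauchy–Schwarz on the last sum, we get

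$$\mathbb E\|e_t\|^2\le\tfrac12\mathbb E\|e_{t-\tau}\|^2+2\kappa^2\sum_{i=1}^{\tau}\Big(\mathbb E\|\zeta_{t-i}\|^2+\tau\,\mathbb E\|a_{t-i}\|^2\Big).$$

This also holds trivially for $t\le0$. Replace $t$ by $t-j$, multiply by $\alpha_t$, sum over $0\le t<T$, and maximize over $j$:

$$N(e)\le\tfrac12N(e)+2\kappa^2\tau\big(N(\zeta)+\tau N(a)\big).$$

Since $S(x-u)\le N(e)<\infty$, the claim follows. ∎

**Proof of Theorem 1.** All iterates are square-integrable by induction, as $\nabla f$ is Lipschitz. Let $\bar\alpha=1/(5\xi\tau L)$. Smoothness and Assumption 5 give

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\alpha_t\mathbb E\langle\nabla f(x_t),\nabla f(u_t)\rangle+\tfrac L2\alpha_t^2\big(\mathbb E\|\nabla f(u_t)\|^2+\sigma^2\big).$$

Substitute $2\langle\nabla f(x_t),\nabla f(u_t)\rangle\ge\|\nabla f(x_t)\|^2+\|\nabla f(u_t)\|^2-L^2\|x_t-u_t\|^2$ and sum:

$$S(\nabla f(x))+(1-L\bar\alpha)\,S(\nabla f(u))\le2\big(f(x_0)-\mathbb Ef(x_T)\big)+L\sigma^2A_2+L^2S(x-u). \tag{6}$$

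Apply Lemma 1 with $a_t=\alpha_t\nabla f(u_t)$ and $\zeta_t=\alpha_t(g_t-\nabla f(u_t))$. From $\alpha_t\alpha_{t-j}^2\le\bar\alpha^2\alpha_{t-j}$ we get $N(a)\le\bar\alpha^2S(\nabla f(u))$. From $\alpha_t\alpha_{t-j}^2\le\frac13\alpha_t^3+\frac23\alpha_{t-j}^3$ we get $N(\zeta)\le\sigma^2A_3$. Hence, by (3),

$$L^2S(x-u)\le\tfrac{16}{25}S(\nabla f(u))+16\xi^2\tau L^2\sigma^2A_3 .$$

Insert this in (6). As $1-L\bar\alpha\ge\frac45>\frac{16}{25}$, the terms in $S(\nabla f(u))$ can be dropped. ∎

**Proof of Corollary 1.** Divide Theorem 1 by $\alpha T$, where $\alpha$ is the common step size. The three terms on the right are at most $10\xi\tau L\Delta/T+\sigma\sqrt{2L\Delta/T}$, $\sigma\sqrt{2L\Delta/T}$ and $32\xi^2\tau L\Delta/T$, respectively. ∎

**Proof of Lemma 2.** We have $y_t=\sum_{j\ge0}(1-\beta)\beta^j(a_{t-j}+\zeta_{t-j})$, a convex combination of delayed inputs. The input with delay $j$ satisfies the hypotheses of Lemma 1 for the filtration $\mathcal F_{\max\{t-j,0\}}$. Since delay does not increase $N$, the gap $x-u$ that this input produces obeys (4). The gap is linear in the input and $S$ is convex, so (4) holds for $y$. ∎

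**Proof of Lemma 3.** A nonzero idempotent $P$ on a Euclidean space satisfies $\|I-P\|\le\|P\|$, with equality unless $P=I$ [14]. Since $B_{t,k}=M_{t-1}\cdots M_k(I-M_\infty)$, this gives $\kappa\le\xi^2$. Together with (3), $\kappa^2\le2\xi^3\le K^2/2$.

Let $D=S(\delta^{(x)}-\delta^{(u)})$ and $Q=\sum_{t<T}\alpha_t^3\mathbb E\|\delta_t^{(x)}\|^2$. Cauchy–Schwarz gives $\|\delta_t^{(x)}-\delta_t^{(u)}\|^2\le\mathcal L\sum_kL_{k,t}\|x_k-u_k\|^2$, so $D\le\mathcal L^2S(x-u)$ by (5).

Apply Lemma 1 with $a_t=\alpha_t\delta_t^{(u)}$, for which $N(a)=S(a)\le2Q+2\alpha_0^2D$:

$$D\le4K^2\tau^2\mathcal L^2(Q+\alpha_0^2D)+2K^2\tau\mathcal L^2\sigma^2A_3 .$$

The coefficient of $D$ on the right is at most $\frac12$, and rearranging gives the claim. ∎

**Proof of Theorem 2.** Write $\beta=\beta_1$, and define $w_t$ by $y_t=\beta y_{t-1}+(1-\beta)w_t$.

*Step 1: $w_t$ is a preconditioned gradient up to a summable error.* Let $H_0=hI$ and $H_t=\operatorname{diag}(v_{t-1}^{-p})$ for $t\ge1$. These matrices are $\mathcal F_t$-measurable and non-increasing, and $I\preceq G^{2p}H_t\preceq\rho I$. Put $D_t=\alpha_tH_{t+1}$ and $D_{-1}=\alpha_0hI$. Then $y_t=D_tm_t$ and $D_t\preceq\alpha_tH_t\preceq D_{t-1}$.

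The error $r_t=w_t-\alpha_tH_tg_t$ satisfies

$$(1-\beta)r_t=(D_t-\alpha_tH_t)m_t-\beta(D_{t-1}-\alpha_tH_t)m_{t-1}.$$

So $(1-\beta)|r_{t,i}|\le G(D_{t-1}-D_t)_{ii}$ in each coordinate $i$. This telescopes to $\sum_t|r_{t,i}|\le\alpha_0hG/(1-\beta)$. Therefore

$$\sum_t|\langle\nabla f(x_t),r_t\rangle|\le hR,\qquad S(r)\le\alpha_0^2h^2R. \tag{7}$$

*Step 2: descent.* With $\gamma=\max_{k\le t}|g_{k,i}|$, we have $|m_{t,i}|\le\gamma$ and $v_{t,i}\ge(1-\beta_2)\gamma^2$. Hence

$$\|y_t\|^2\le\alpha_t^2\,dG^{2-4p}/(1-\beta_2)^{2p}.$$

Let $z_t=x_t-\frac{\beta}{1-\beta}y_{t-1}$. Then $z_0=x_0$ and $z_{t+1}=x_t-\frac1{1-\beta}y_t=z_t-w_t$. Expanding both $f(z_t)$ and $f(z_{t+1})$ around $x_t$ gives

$$\langle\nabla f(x_t),w_t\rangle\le f(z_t)-f(z_{t+1})+\frac{L\big(\|y_t\|^2+\|y_{t-1}\|^2\big)}{2(1-\beta)^2}.$$

Sum, take expectations, use (7), and multiply by $G^{2p}$:

$$\sum_{t<T}\alpha_t\,\mathbb E\langle\nabla f(x_t),G^{2p}H_t\nabla f(u_t)\rangle\le G^{2p}\Delta+\Gamma A_2+\rho R .$$

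Every inner product satisfies $4\|b\|^2+\|b'\|^2\le6\langle b,b'\rangle+5\|b-b'\|^2$, since the two sides differ by $\|b-2b'\|^2$. Applying this in the inner product defined by $G^{2p}H_t$ yields

$$4S(\nabla f(x))+S(\nabla f(u))\le6\big(G^{2p}\Delta+\Gamma A_2+\rho R\big)+5\rho L^2S(x-u). \tag{8}$$

*Step 3: disagreement.* Apply Lemma 2 with $a_t=\alpha_tH_t\nabla f(u_t)+r_t$ and $\zeta_t=\alpha_tH_t(g_t-\nabla f(u_t))$. Here $N=S$, and (7) and Assumption 5 give

$$N(a)\le2\alpha_0^2h^2\big(S(\nabla f(u))+R\big),\qquad N(\zeta)\le h^2\sigma^2A_3 .$$

The step size condition implies $160\xi^2\rho h^2L^2\tau^2\alpha_0^2\le1$. So, by (3),

$$5\rho L^2S(x-u)\le S(\nabla f(u))+R+80\xi^2\rho h^2L^2\tau\sigma^2A_3 .$$

Insert this in (8), cancel $S(\nabla f(u))$, use $\rho\ge1$, and divide by $4$. ∎

**Proof of Corollary 2.** Theorem 2 applies because $\xi,\rho\ge1$, and we may take $\sigma^2=dG^2$ in it. Since $A_3\le\alpha_0A_2$, its last term is at most $\frac{20}{13}LdG^{2-2p}A_2\le2\Gamma A_2$. Its whole right-hand side is then at most $2G^{2p}\Delta+\frac92\Gamma A_2$. Finally, $1-\beta_1/\beta_2^{2p}\le1-\beta_1$ gives

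$$C_2\ge6(1-\beta_1+2\beta_1^2)\,\Gamma\ge\tfrac{21}4\Gamma\ge\tfrac92\Gamma. \qquad∎$$
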